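\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Three-Halves Law for Optimal Composition Imbalance Amplification\\ in Gaussian Random Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a many-component mixture with Gaussian random interactions, a single species enriched by a factor $Y>2$ is known to carry a finite share of the spinodal instability: the ratio $R$ of its weight to that of all other species is $Y-2$. We ask how large $R$ can be made by any composition whose densities lie within a factor $Y$ of their average. We take the number of components to infinity at fixed $Y$, for parameters at which the uniform mixture demixes. If only a vanishing fraction of the densities is adapted to the interactions, we prove that the known value is optimal. If all of them can be adapted, the optimum is of order $(Y-1)^{3/2}$ for every $Y>1$. Matching bounds and explicit compositions give the exact prefactor both for $Y\to1$ and for $Y\to\infty$. In particular there is no threshold: an arbitrarily small tuned imbalance gives a prescribed species a finite share of the instability, even when that species is the rarest in the mixture.
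\end{abstract}

\maketitle

Mixtures such as the cytoplasm contain thousands of species, and their interactions are often modeled by a random matrix~\cite{Sear,Jacobs}. The onset of phase separation is then a spectral question. The lowest eigenvalue of the free energy Hessian locates the spinodal, and its eigenvector says which species begin to separate. This approach has been extended to structured interactions~\cite{Carugno,Graf} and to ripening dynamics~\cite{Bartolucci}.

Thewes, Kr\"uger and Sollich~\cite{TKS} allowed the species to have unequal densities and found \emph{composition imbalance amplification}. When one species has more than twice the common density of the others, its entry in the instability direction stays finite as the number of components grows. They suggested that biological systems could steer phase separation by adjusting such imbalances. Their analysis takes the composition to be independent of the interactions. So do its extension to nonreciprocal mixtures~\cite{Parkavousi} and the underlying theory of deformed Wigner matrices~\cite{BGN,CDFF,LS}.

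A composition that has been adjusted for a purpose need not be independent of the interactions. Correlations produced by selection are known to move outlier eigenvalues in ecological models~\cite{Baron}. Closest to our setting, Ma and Kunisky~\cite{MK} lower the detection threshold for a planted spike by adding a diagonal matrix built from the row sums of the data. These works analyze particular forms of dependence. To our knowledge, the largest eigenvector overlap that an arbitrary dependent diagonal can produce has not been determined.

In this letter we optimize the amplification over all compositions with a given maximal imbalance. We show that the example of Ref.~\cite{TKS} cannot be improved by adapting a few species. Adapting all species removes its threshold and changes its growth exponent from $1$ to $3/2$, and we prove that no composition does better.

\textit{Model and general results}: We use the model of Ref.~\cite{TKS}. There are $M$ species with total density $\rho\in(0,1)$ and relative densities $y_\alpha$. These satisfy $\langle y\rangle=1$, where brackets denote the average over species. The second virial coefficients are Gaussian with mean $-b$ and variance $M\tilde s^2$, independent up to symmetry. In terms of the reduced temperature $t=T/(\rho\tilde s)$, the Hessian divided by $M\tilde s$ is
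\begin{equation}
\begin{split}
H&=D+\theta(t)\,uu^\T-W+\mathcal E,\\
D&=\diag(t/y_\alpha),\qquad \theta(t)=\frac{\rho\,t}{1-\rho}-\frac b{\tilde s}.
\end{split}
\label{eq:H}
\end{equation}
Here $u=(1,\dots,1)^\T/\sqrt M$, and $W$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance $1/M$. The diagonal matrix $\mathcal E$ only adjusts the variance of the diagonal entries, and $\|\mathcal E\|\to0$. We fix $\rho$, $b$ and $\tilde s>0$ and assume throughout that
\begin{equation}
\theta_0:=\theta(2)>-1 .
\label{eq:demix}
\end{equation}
This is the regime in which the uniform mixture undergoes random demixing, at $t=2$, rather than condensation.

Since $H$ increases strictly with $t$, every composition has a unique spinodal temperature, at which $H$ is positive semidefinite and singular. An \emph{instability direction} is a unit null vector $v$ at that temperature. We measure the amplification of a prescribed species, labeled $1$, by
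\begin{equation}
R=\frac{v_1^2}{1-v_1^2}.
\end{equation}
Let $\mathcal C_Y$ be the set of compositions with $1/Y\le y_\alpha\le Y$ for all $\alpha$. For a given $W$, let $R_M(Y)$ be the supremum of $R$ over $\mathcal C_Y$ and over instability directions. We write ``whp'' for ``with probability tending to one as $M\to\infty$'', and $o_M(1)$ for an error that vanishes in probability in that limit. The one dominant species example of Ref.~\cite{TKS}, with $y_1=Y$, has limiting amplification
\begin{equation}
R=\max\{Y-2,0\}.
\label{eq:TKS}
\end{equation}

Our first result says that this value is optimal when few species are controlled.

\begin{theorem}\label{th:few}
Fix $Y>1$, a sequence $\delta_M\to0$, and for each $M$ a deterministic $y^0\in\mathcal C_Y$. Consider all sets $S$ of at most $\delta_MM$ species, and all $y\in\mathcal C_Y$ with $|y_\gamma-y^0_\gamma|\le\delta_M$ outside $S$. Both $S$ and $y$ may depend on $W$. Uniformly over these choices, every instability direction satisfies
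\begin{equation}
\sum_{\alpha\in S}v_\alpha^2\le\max\Big\{\frac{Y-2}{Y-1},0\Big\}+o_M(1).
\end{equation}
\end{theorem}

The unrestricted optimum involves two constants. Let $g,h$ be independent standard Gaussians, and let $\xi,\zeta$ range over random variables coupled to them. Define
\begin{align}
C_0&=2^{5/2}\max_{|\xi|\le1,\ \E\xi=0}\ (\E\,\xi g^2)_+^{1/2}\ \E\,\xi gh ,
\label{eq:C0}\\
\Gamma&=\max_{\E\zeta^2\le1,\ \zeta g\ge0}\ (\E\,\zeta g)^3\ \E\,\zeta h ,
\label{eq:Gamma}\\
C_\infty&=\big[\,\Gamma/(8\sqrt{\pi/6})\,\big]^{1/2}.
\label{eq:Cinf}
\end{align}
Numerically $C_0\approx2.1$ and $C_\infty\approx0.23$. Neither depends on the parameters of the mixture.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:demix}. There are constants $0<c<C<\infty$, depending only on $\rho$ and $b/\tilde s$, such that for every fixed $Y>1$, whp
\begin{equation}
c\,(Y-1)^{3/2}\le R_M(Y)\le C\,(Y-1)^{3/2}.
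\label{eq:law}
\end{equation}
Moreover, with $M\to\infty$ taken first,
\begin{equation}
\frac{R_M(Y)}{(Y-1)^{3/2}}\to
\begin{cases}C_0,& Y\downarrow1,\\ C_\infty,& Y\to\infty.\end{cases}
\label{eq:limits}
\end{equation}
The first limit is also achieved by compositions in which species $1$ is strictly the rarest. Its value is unchanged if $v_1$ is replaced by $e\cdot v$, for any deterministic unit vectors $e$ with $e\cdot u\to0$.
\end{theorem}

Equation~\eqref{eq:limits} means that, given $\delta>0$, for each fixed $Y$ close enough to $1$ (or large enough) the ratio is whp within $\delta$ of the stated constant. The three examples below describe the optimal compositions and their mechanisms. Complete proofs are in the Supplemental Material.

\textit{Example 1: A few tuned species}. Here the species in $S$ couple to a background that is not adapted to them. Let $m$ be the mean susceptibility of that background, that is, the normalized trace of its inverse Hessian. A mode with finite weight on $S$ requires $t/Y\le m$. Convexity gives $t\ge m+1/m$ and $R\le m^{-2}-1$, with equality for a uniform background. Together these yield $R\le Y-2$. Thus neither the shape of the density distribution nor a careful choice of a few partners improves on~\eqref{eq:TKS}.

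\textit{Example 2: Nearly uniform composition}. Take $y_\alpha=1+\eps\xi_\alpha$ with $|\xi_\alpha|\le1$. The instability is then made of soft modes of $L=2+\theta_0uu^\T-W$, the Hessian of the uniform mixture at its spinodal. Each soft mode is delocalized, but a coherent superposition of them need not be. If a unit vector $x$ has spectral mean $m$ and standard deviation $\varsigma$ with respect to $L$, then as $M\to\infty$
\begin{equation}
(e\cdot x)^2\le2\varsigma\sqrt m ,
\label{eq:uncert}
\end{equation}
and this is asymptotically sharp at the spectral edge. An imbalance $\eps$ can sustain $m$ and $\varsigma$ of order $\eps$, which explains the exponent $3/2$.

To attain the bound, we start from a near-optimizer $x_1$ of~\eqref{eq:uncert} and let $x_2$ be the normalized part of $Lx_1$ orthogonal to $x_1$. Species $\alpha$ is then enriched or depleted according to whether a fixed quadratic form in $(x_{1\alpha},x_{2\alpha})$ lies above or below its median. On the soft modes, this diagonal perturbation acts as a matrix of rank two and makes $x_1$ the instability direction, up to small errors. The density of the target species plays no role. For the same reason, the target can be any prescribed pattern $e$ of enrichment and depletion orthogonal to $u$.

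\textit{Example 3: One dominant species and a reservoir}. For large $Y$, the part of $v$ outside species $1$ has norm $\ell\approx R^{-1/2}$, and the first row of $Hv=0$ forces $\ell\ge t/Y$. A low spinodal temperature is therefore desirable. A uniform background gives $t\approx Y^{1/2}$.

We lower $t$ by storing nearly all the material in a reservoir, made of the fraction $\kappa$ of species that interact most weakly with species $1$. The reservoir is itself stable only for $t\ge2/\sqrt\kappa$. Its residual coupling to species $1$ has norm $\sqrt{\pi/6}\,\kappa^{3/2}$. We tune the remaining dilute species so that their response cancels this coupling, which costs $\ell\gtrsim\kappa^{3/2}\sim t^{-3}$. Balancing the two costs gives
\begin{equation}
t\sim Y^{1/4},\qquad\kappa\sim Y^{-1/2},\qquad R\sim Y^{3/2}.
\end{equation}
Reservoir species have $y\sim Y^{1/2}$ and dilute species have $y\sim Y^{-1/2}$. The matching upper bound shows that every composition with $R$ of this order must store almost all its material in a small, weakly coupled set of species.

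To conclude, we have found the limits of composition imbalance amplification in the demixing regime of the Gaussian model. The threshold $Y=2$ and the linear growth in~\eqref{eq:TKS} are exact limits on control by a few species. Control of all species instead obeys a three-halves law without threshold. An instability with finite weight on one species is therefore not evidence that this species is abundant. Our results concern the linear instability at the spinodal, and the optimal compositions require knowledge of the interactions. At intermediate $Y$ we have determined $R_M(Y)$ only up to constant factors; its exact limit there remains open.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}\textbf{\large Supplemental Material}\end{center}

\section*{A. Standard facts}

A subscript $A$ denotes restriction to the set of species $A$. Errors in vector and matrix identities are measured in the Euclidean and operator norms. Whp all spinodal temperatures in $\mathcal C_Y$ are at most $(3+|b|/\tilde s)Y$, so at fixed $Y$ all Hessians are bounded in norm. We use the following known results, with limits in probability.

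\medskip\noindent
(F1) We have $\|W\|\to2$. For continuous $f$ and deterministic unit vectors $x,x'$, the quantity $x\cdot f(W)x'$ differs by $o_M(1)$ from $x\cdot x'$ times the semicircle average of $f$. This follows from Wigner's law and rotation invariance~\cite{AGZ}.

\medskip\noindent
(F2) Under~\eqref{eq:demix}, the lowest eigenvalue of $L=2+\theta_0uu^\T-W$ tends to $0$~\cite{BGN}.

\medskip\noindent
(F3) If the empirical law of bounded deterministic numbers $d_\alpha$ converges, the eigenvalue distribution of $\diag(d_\alpha)-W$ converges to a law $\sigma_D$. If $\sigma_D$ is supported in $[0,\infty)$, then for $\delta>0$
\begin{equation}
m_\delta:=\int\frac{d\sigma_D(\lambda)}{\lambda+\delta}=\Big\langle\frac1{d+\delta-m_\delta}\Big\rangle .
\label{eq:pastur}
\end{equation}
The average is over the limiting law of $d$, and the denominator is strictly positive on its support~\cite{Pastur,Biane,CDFF}.

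\medskip\noindent
(F4) A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$. For a Haar rotation in $SO(n)$, with the Frobenius metric, the bound is $2e^{-cns^2}$~\cite{AGZ}.

\medskip
We record two consequences for $L$. Let $e$ be a deterministic unit vector with $e\cdot u\to0$. In the expansion of $e\cdot L^je$, every term containing $uu^\T$ has a factor $e\cdot W^iu\to0$. Hence the spectral measure of $L$ at $e$ converges, like the eigenvalue distribution of $L$, to
\begin{equation}
d\sigma=\frac1{2\pi}\sqrt{\lambda(4-\lambda)}\,d\lambda\ \text{ on }[0,4],\qquad d\sigma\le d\nu:=\frac{\sqrt\lambda}{\pi}\,d\lambda\ \text{ on }[0,\infty).
\label{eq:sigma}
\end{equation}
Next, by (F1) and the Sherman--Morrison formula, $u\cdot(L+\kappa)^{-1}u\to a/(1+\theta_0a)\le1/(1+\theta_0)$, where $a=\int d\sigma/(\lambda+\kappa)<1$. So for small fixed $\kappa>0$, the spectral projection $P_\kappa$ of $L$ onto $(-\infty,\kappa]$ satisfies whp
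\begin{equation}
\operatorname{rank}P_\kappa\le\kappa M,\qquad\|P_\kappa e\|^2\le\kappa,\qquad\|P_\kappa u\|^2\le C\kappa .
\label{eq:P}
\end{equation}

\section*{B. Three uniform estimates}

The composition may depend on $W$, so we need estimates that hold for all compositions at once. The first says that concentrating material on few species raises the spinodal temperature, however those species are chosen.

\begin{lemma}\label{lem:t}
Fix $Y$ and $\kappa_0>0$. Uniformly over $y\in\mathcal C_Y$ and over sets $A$ with $\kappa:=|A|/M\ge\kappa_0$, the spinodal temperature satisfies $t\ge2\kappa^{-1/2}\langle y1_A\rangle-o_M(1)$. In particular $t\ge2-o_M(1)$.
\end{lemma}

\noindent\textit{Proof.} Put $a=y1_A$ and $X_a=\diag(\sqrt a)\,W\diag(\sqrt a)$. Since $H\succeq0$ and $uu^\T$ has rank one, all eigenvalues of $X_a$ except possibly one are at most $t+o_M(1)$.

Fix $j$. For deterministic $a\in[0,Y]^M$, Wigner's moment computation gives, uniformly in $a$,
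\[
M^{-1}\E\tr X_a^{2j}=\mathcal M_j(a)+O(1/M),\qquad
\mathcal M_j(a)=\sum_{\mathcal T}\prod_{i\in\mathcal T}\langle a^{\deg i}\rangle .
\]
The sum runs over rooted plane trees with $j$ edges, which are counted by the Catalan number $\mathrm{Cat}_j$. Let $F(\lambda)=\min(\lambda_+,3Y)^{2j}$. The matrices $X_a$ and $-X_a$ have the same law, and $\|W\|>3$ has exponentially small probability. So $M^{-1}\tr F(X_a)$ has mean $\mathcal M_j(a)/2+o_M(1)$.

By the Hoffman--Wielandt inequality, this statistic is $O(1/M)$-Lipschitz in the underlying standard Gaussians. A deviation of fixed size thus has probability at most $2e^{-cM^2}$, as in Ref.~\cite{GZ}. A grid of fixed mesh for $\sqrt a$ has $e^{O(M)}$ points. On $\|W\|\le3$, both the statistic and $\mathcal M_j$ are Lipschitz in $\sqrt a$ for the supremum norm. Hence $M^{-1}\tr F(X_a)=\mathcal M_j(a)/2+o_M(1)$ simultaneously for all $a$.

Jensen's inequality on $A$ gives $\langle a^n\rangle\ge\kappa(\langle a\rangle/\kappa)^n$. Each tree has $j+1$ vertices and total degree $2j$, so
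\[
t^{2j}+o_M(1)\ge\tfrac12\kappa_0\,\mathrm{Cat}_j\,(\langle a\rangle^2/\kappa)^j .
\]
The claim follows because $j$ is arbitrary and $\mathrm{Cat}_j^{1/2j}\to2$. \done

\medskip
The second estimate is of the Dvoretzky type familiar from projection pursuit~\cite{BKN}. A \emph{frame} is an orthonormal family $X=(x_1,\dots,x_j)$ in $\mathbb R^M$ with $j\le3$. For any $M\times j$ matrix $Z$, let $\Delta(Z)$ be the quadratic Wasserstein distance between the empirical law of the rows of $\sqrt MZ$ and the standard Gaussian law on $\mathbb R^j$.

\begin{lemma}\label{lem:gauss}
For small fixed $\kappa>0$, let $\omega=C\sqrt{\kappa\log(1/\kappa)}$. Whp:
(a) $\Delta(WX)\le\omega$ for every frame $X$ supported on at most $\kappa M$ species;
(b) $\Delta(X)\le\omega$ for every frame $X$ in the range of $P_\kappa$.
\end{lemma}

\noindent\textit{Proof.} The function $\Delta$ is $1$-Lipschitz in the Frobenius norm.

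(a) Fix $X$. The matrix $(1-XX^\T)WX$ has the law of $(1-XX^\T)Z$, where $Z$ has independent $N(0,1/M)$ entries. Both $X^\T WX$ and $X^\T Z$ tend to zero in mean square. Hence $\E\Delta(WX)\to0$ uniformly in $X$, and (F4) gives $\Pr(\Delta(WX)>s)\le2e^{-cMs^2}$ for fixed $s$ and large $M$. The frames in question have a $\kappa$-net of size $\exp[C'M\kappa\log(1/\kappa)]$. A union bound and $\|W\|\le3$ finish the argument.

(b) The law of $L$ is unchanged by conjugation with an independent Haar rotation $O$ fixing $u$. Condition on $L$ satisfying~\eqref{eq:P}. Each frame $X$ in the range of $P_\kappa$ is within $C'\sqrt\kappa$ of a frame $X'$ orthogonal to $u$. Then $OX'$ is a uniform frame in $u^\perp$. It can be obtained from $Z$ by projection and orthonormalization, which move $Z$ by $o_M(1)$. So $\E\Delta(OX')\to0$, and (F4) gives the same tail bound as before. By the rank bound in~\eqref{eq:P}, a net of the same size suffices. \done

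\medskip
We use Lemma~\ref{lem:gauss} in two ways. Both rest on the fact that $\Delta\to0$ implies weak convergence and uniform integrability of squares.

First, take a function that is continuous almost everywhere and grows at most quadratically. Its average over the rows tends to its Gaussian expectation.

Second, attach to the rows $(g_\alpha,h_\alpha)$ arbitrary labels $\zeta_\alpha$ with $\langle\zeta^2\rangle\le1$. The joint empirical laws are tight. Along a convergent subsequence, closed pointwise constraints and the bound $\E\zeta^2\le1$ pass to the limit, and the averages of $\zeta$, $\zeta g$ and $\zeta h$ converge. If the labels are bounded, so do the averages of $\zeta g^2$ and $\zeta gh$. We refer to this as \emph{compactness}.

The third estimate is~\eqref{eq:uncert}. Its proof adapts Hardy's proof of Carlson's inequality~\cite{Hardy}.

\begin{lemma}\label{lem:edge}
Let $e$ be a deterministic unit vector with $e\cdot u\to0$. Uniformly over unit vectors $x$, with $m=x\cdot Lx$ and $\varsigma=\|(L-m)x\|$, we have $(e\cdot x)^2\le2\varsigma\sqrt{m_+}+o_M(1)$.
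\end{lemma}

\noindent\textit{Proof.} For $r,s>0$ let $\Pi(\lambda)=(\lambda-r)^2+s^2\lambda$. Substituting $\lambda=k^2$ gives
\begin{equation}
\int\frac{d\nu}{\Pi}=\frac2\pi\int_0^\infty\frac{dk}{(k-r/k)^2+s^2}=\frac1s .
\label{eq:int}
\end{equation}
Let $(r,s)$ range over a compact subset of $(0,\infty)^2$. By (F2), whp $\Pi(L)$ is positive definite. The Cauchy--Schwarz inequality and~\eqref{eq:sigma} give, uniformly,
\[
(e\cdot x)^2\le\big(x\cdot\Pi(L)x\big)\big(e\cdot\Pi(L)^{-1}e\big)\le s^{-1}\|(L-r)x\|^2+sm+o_M(1).
\]
Take $r=m_++\delta$ and $s=(\varsigma+\delta)/\sqrt r$. Since $m\ge-o_M(1)$, the right side is at most $2(\varsigma+\delta)\sqrt r+o_M(1)$. Now let $\delta\downarrow0$. \done

\medskip
We also need the equality case. Write $\Pi=\lambda^2+a\lambda+a'$, so that the right side of~\eqref{eq:int} is $(a+2\sqrt{a'})^{-1/2}$. Differentiating in $a$ and $a'$, and using~\eqref{eq:int} once more, shows that $f=\sqrt{2rs^3}/\Pi$ satisfies
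\begin{equation}
\int f^2d\nu=1,\qquad\int\lambda f^2d\nu=r,\qquad\int(\lambda-r)^2f^2d\nu=rs^2,\qquad\Big(\int f\,d\nu\Big)^2=2rs .
\label{eq:f}
\end{equation}

\section*{C. A few tuned species: proof of Theorem~\ref{th:few}}

Fix $S$, a unit vector $x$ supported on $S$, and $t$. The vector $w=(Wx)_{S^c}$ has independent $N(0,1/M)$ entries. It is independent of the minor $H^0$ of $\diag(t/y^0)+\theta(t)uu^\T-W$ on $S^c$. Let $f$ be a polynomial, and condition on a minor with $\|W_{S^cS^c}\|\le3$. By Bernstein's inequality, $w\cdot f(H^0)w$ deviates from $M^{-1}\tr f(H^0)$ by a fixed amount with probability at most $2e^{-cM}$. The same bound holds for deviations of $x\cdot Wx$ from zero.

There are $e^{o(M)}$ choices of $S$ and of $(x,t)$ in a net of fixed mesh. So both estimates hold uniformly, and in particular $\|W_{SS}\|=o_M(1)$. The minor $H'$ of $H$ on $S^c$ differs from $H^0$ by $o_M(1)$. Neither the deletion of $S$ nor the rank-one term affects the limiting eigenvalue distribution.

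It suffices to argue along a subsequence of $M$ on which the empirical law of $y^0$ converges and the errors above, and those in (F3) and Lemma~\ref{lem:t}, vanish almost surely. Take any sequence of admissible $(S,y,v)$ with $\|v_S\|$ bounded away from zero. Write $v\propto x+z$, where $x$ is a unit vector on $S$ and $z$ is supported on $S^c$. Pass to a further subsequence on which $t$ converges and $\|z\|\to\ell$. The spectral measure of $H'$ at $w$ then tends to the law $\sigma_D$ of (F3), with $d=t/y$. This law is supported in $[0,\infty)$ because $H'\succeq0$.

The equation $Hv=0$ gives
\[
H'z=w+o_M(1),\qquad t/Y\le x\cdot Dx=z\cdot H'z+o_M(1).
\]
For $\lambda\ge0$ we have $\lambda/(\lambda+\delta)\le1$ and $\lambda\le\lambda^2/(\lambda+\delta)+\delta$. Applying these to $H'$ and passing to the limit yields
\begin{equation}
n_\delta:=\int\frac{d\sigma_D}{(\lambda+\delta)^2}\le\ell^2,\qquad\frac tY\le m_\delta+\delta\ell^2 .
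\label{eq:few}
\end{equation}
Differentiating~\eqref{eq:pastur} in $\delta$ gives
\[
n_\delta=(1+n_\delta)\big\langle(d+\delta-m_\delta)^{-2}\big\rangle\ge(1+n_\delta)\,m_\delta^2 .
\]
Thus $m=\lim_{\delta\downarrow0}m_\delta$ is positive and satisfies $m^{-2}\ge1+\ell^{-2}$.

For small $\delta$, the number $a=m_\delta-\delta$ is positive. The function $y/(t-ay)$ is convex where its denominator is positive. So~\eqref{eq:pastur} and $\langle y\rangle=1$ give $m_\delta\ge1/(t-a)$, and hence $t\ge m+1/m$. By~\eqref{eq:few},
\[
Y\ge t/m\ge1+m^{-2}\ge2+\ell^{-2}.
\]
Therefore $Y>2$ and $\lim\|v_S\|^2=1/(1+\ell^2)\le(Y-2)/(Y-1)$. \done

\section*{D. Nearly uniform composition: the limit $Y\downarrow1$}

From here on there are two limits. We write $o(1)$ for a quantity that is whp bounded by a deterministic function of $Y$ vanishing in the limit of $Y$ under study. The bound is uniform over the compositions and test vectors considered, and $O(\cdot)$ is understood in the same way. In the constructions, these bounds may depend on a fixed margin $\delta$, which is sent to zero last. Terms $o_M(1)$, including $\mathcal E$, are whp smaller than any fixed positive function of $Y$, and we absorb them.

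\medskip\noindent
\textit{Reduction to the soft modes.} Consider all compositions $y=1+\eps\xi$ with $|\xi_\alpha|\le1$ and $\langle\xi\rangle=0$. This class contains $\mathcal C_{1+\eps}$ and is contained in $\mathcal C_{1/(1-\eps)}$. So it suffices to show that its largest value of $(e\cdot v)^2$ is $(C_0+o(1))\eps^{3/2}$.

Write the spinodal temperature as $t=2+2\eps\mu$. Lemma~\ref{lem:t} gives $\mu\ge-o_M(1)$. Also $\mu\le2$, since at $t=2+4\eps$ we have $H\succeq L+\eps\succ0$. With $\Lambda=L/(2\eps)$ and $\Xi=\diag(\xi_\alpha)$,
\begin{equation}
H/(2\eps)=\Lambda+\mu-\Xi+O(1)\,uu^\T+O(\eps).
\label{eq:Hsmall}
\end{equation}
Hence $\|Lv\|=O(\eps)$. Let $P=P_{\sqrt\eps}$. Then $\|(1-P)v\|=O(\sqrt\eps)$, and
\[
|e\cdot(1-P)v|\le\|Lv\|\Big(\int_{\sqrt\eps}^\infty\lambda^{-2}d\nu+o_M(1)\Big)^{1/2}=O(\eps^{7/8}).
\]
Put $x=Pv/\|Pv\|$. Applying $P$ to $Hv=0$ and using~\eqref{eq:P}, we obtain
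\begin{equation}
(\Lambda+\mu)x=P\Xi x+o(1),\qquad e\cdot v=(1+o(1))\,e\cdot x+o(\eps^{3/4}).
\label{eq:red}
\end{equation}

\medskip\noindent
\textit{Upper bound.} Let $K$ be the compact convex set of pairs $(\E\xi g^2,\E\xi gh)$ with $|\xi|\le1$ and $\E\xi=0$. Write $P\Xi x=px+qx'$, where $q\ge0$ and $(x,x')$ is a frame in the range of $P$. Then
\[
p=\sum_\alpha\xi_\alpha x_\alpha^2,\qquad q=\sum_\alpha\xi_\alpha x_\alpha x'_\alpha .
\]
By Lemma~\ref{lem:gauss}(b) and compactness, $(p,q)$ is within $o(1)$ of $K$. By~\eqref{eq:red}, the quantities in Lemma~\ref{lem:edge} satisfy $m\le2\eps(p+o(1))$ and $\varsigma=2\eps(q+o(1))$. Therefore
\[
(e\cdot v)^2\le\big(2^{5/2}q\sqrt{p_+}+o(1)\big)\eps^{3/2}\le(C_0+o(1))\,\eps^{3/2}.
\]

\medskip\noindent
\textit{The optimal rule.} Now let $(p,q)\in K$ maximize $q\sqrt{p_+}$. The set $K$ has points with both coordinates positive, so $p,q>0$. By first-order optimality, the corresponding variable $\xi_*$ maximizes $\E\xi Q$, where $Q=qg^2+2pgh$. Hence
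\[
\xi_*(g,h)=\operatorname{sign}(Q-\operatorname{median}Q).
\]
Let $N=\E[\xi_*\,(g,h)^\T(g,h)]$, a symmetric $2\times2$ matrix with first column $(p,q)^\T$. The form $Q$ is indefinite. In its principal axes, $Q=a_+g_+^2-a_-g_-^2$ with $a_\pm>0$ and independent standard Gaussians $g_\pm$. Since $\xi_*$ is centered and nonincreasing in $g_-^2$, we have $\E\xi_*g_-^2\le0$. So $N$ has at most one positive eigenvalue.

\medskip\noindent
\textit{The composition.} Fix $\delta\in(0,p)$. Take $f$ from~\eqref{eq:f} with $r=p-\delta$ and $s=q/\sqrt r$. Let $x_1$ be the normalization of $Pf(\Lambda)e$, and $x_2$ the normalization of $(\Lambda-x_1\cdot\Lambda x_1)x_1$. Then $(x_1,x_2)$ is a frame in the range of $P$. The limiting spectral measure of $\Lambda$ at $e$ is $(2\eps)^{3/2}(1-\eps\lambda/2)_+^{1/2}d\nu$. Dominated convergence and~\eqref{eq:f} therefore give
\begin{equation}
\Lambda x_1=rx_1+qx_2+o(1),\qquad(e\cdot x_1)^2=\big(2^{5/2}q\sqrt r+o(1)\big)\eps^{3/2}.
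\label{eq:x1}
\end{equation}
Set $\xi_\alpha=\xi_*(\sqrt Mx_{1\alpha},\sqrt Mx_{2\alpha})$. Apply Lemma~\ref{lem:gauss}(b) to all frames $(x_1,x_2,x_3)$ in the range of $P$. It shows that $\langle\xi\rangle=o(1)$, that $x_i\cdot\Xi x_j=N_{ij}+o(1)$ for $i,j\le2$, and that $x_i\cdot\Xi x_3=o(1)$ for $i\le3$. These bounds are uniform in $x_3$, so in operator norm
\begin{equation}
P\Xi P=\hat N+o(1),\qquad\hat N=\sum_{i,j\le2}N_{ij}\,x_ix_j^\T .
\label{eq:rank2}
\end{equation}
Center $\xi$ and multiply it by $1-o(1)$, so that $\langle\xi\rangle=0$ and $|\xi_\alpha|\le1-\eps$. This preserves~\eqref{eq:rank2}. When $e=e_1$, we may also reset $\xi_1=-1$ and shift the other entries by $O(1/M)$ to restore the mean. This changes $P\Xi P$ by at most $2\|Pe_1\|^2+o_M(1)=o(1)$, and it makes species $1$ strictly the rarest.

\medskip\noindent
\textit{Its instability direction.} Consider $G=\Lambda-\hat N$ on the range of $P$. Since $\hat N$ has at most one positive eigenvalue, (F2) shows that all eigenvalues of $G$ except the lowest are at least $-o_M(1)$. Equations~\eqref{eq:red}--\eqref{eq:rank2} give
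\[
Gx_1=-\delta x_1+o(1),\qquad Gx=-\mu x+o(1).
\]
Moreover, $x_1\cdot Hx_1\ge0$ and~\eqref{eq:Hsmall} give $\mu\ge\delta-o(1)$. So both $x_1$ and $x$ are, up to sign, within $o(1)$ of the lowest eigenvector of $G$, and $\mu=\delta+o(1)$.

After choosing the sign of $v$, we have $x-x_1=o(1)$ and $G(x-x_1)=o(1)$. It follows that $(\Lambda+1)(x-x_1)=o(1)$. Since $\int(\lambda+1)^{-2}d\nu$ is finite,
\[
|e\cdot(x-x_1)|\le\|(\Lambda+1)^{-1}e\|\,\|(\Lambda+1)(x-x_1)\|=o(\eps^{3/4}).
\]
Every instability direction of this composition thus has $(e\cdot v)^2=(2^{5/2}q\sqrt{p-\delta}+o(1))\eps^{3/2}$. Letting $\delta\downarrow0$ proves the first limit in~\eqref{eq:limits} and the two assertions that follow it. \done

\section*{E. Strong imbalance: the upper bound}

Let $y\in\mathcal C_Y$ have an instability direction with $R\ge c_1Y^{3/2}$, where $c_1>0$ is any fixed constant. Write $v\propto e_1+z$ with $z_1=0$, and put $\ell=\|z\|=R^{-1/2}=O(Y^{-3/4})$. Define
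\[
w=We_1,\qquad\tau=\theta(t)\,u\cdot(e_1+z),\qquad\bar w=w-\tau u .
\]
The equation $Hv=0$ reads
\begin{equation}
\tilde w:=D(e_1+z)=\bar w+Wz+o_M(1).
\label{eq:null}
\end{equation}
Its first coordinate gives
\begin{equation}
t/Y\le t/y_1=w\cdot z+o_M(1)\le\ell+o_M(1).
\label{eq:row1}
\end{equation}
Together with $t\ge2-o_M(1)$, this shows that $\ell\ge1/Y$, $t=O(Y^{1/4})$ and $\tau=O(t\ell)=o(1)$. Hence $\tilde w=w+o(1)$. By its definition, $\tilde w_\gamma z_\gamma\ge0$ for every $\gamma$.

By the Glivenko--Cantelli theorem, uniformly in $\tau$ and $s\ge0$,
\begin{equation}
M^{-1}\#\{\gamma:\sqrt M|\bar w_\gamma|\le s\}\le\sqrt{2/\pi}\,s+o_M(1).
\label{eq:GC}
\end{equation}

\medskip\noindent
\textit{A reservoir must exist.} Put $k=Y^{1/16}$, $A=\{\gamma\ne1:y_\gamma\ge kt\}$ and $\kappa=|A|/M$. Let $B$ be the set of remaining species other than $1$. On $B$ we have $y_\gamma\tilde w_\gamma=tz_\gamma$ and $y_\gamma<kt$, so~\eqref{eq:null} gives
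\[
\Big(\sum_{\gamma\in B}y_\gamma^2\bar w_\gamma^2\Big)^{1/2}\le t\ell+3kt\ell\le4kt\ell .
\]
Split $B$ according to whether $\sqrt M|\bar w_\gamma|\le\sqrt\ell$. By~\eqref{eq:GC}, the species satisfying this contribute at most $kt\sqrt\ell$ to $\langle y1_B\rangle$. By the Cauchy--Schwarz inequality, the others contribute at most $4kt\ell/\sqrt\ell$. Thus $\langle y1_B\rangle\le5kt\sqrt\ell=O(Y^{-1/16})$, and $\langle y1_A\rangle=1-o(1)$.

In particular $\kappa\ge1/(2Y)$, so Lemma~\ref{lem:t} applies and gives $\kappa\ge(4-o(1))/t^2$. Ordering the entries of $\bar w$ and using~\eqref{eq:GC} again, we get
\begin{equation}
\|\bar w_A\|^2\ge\frac\pi2\int_0^\kappa s^2ds-o_M(1)=\frac{\pi\kappa^3}6-o_M(1),\qquad\text{so}\qquad
\|\bar w_A\|\ge\frac{8\sqrt{\pi/6}-o(1)}{t^3}.
\label{eq:wA}
\end{equation}

\medskip\noindent
\textit{Its coupling must be cancelled.} On $A$, the entries of $D$ are at most $1/k$. So~\eqref{eq:null} gives $(Wz)_A=-\bar w_A+o(\ell)$. It follows that $\|\bar w_A\|\le3\ell$, and then $\kappa=o(1)$ by~\eqref{eq:wA}. Define
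\[
x=-\bar w_A/\|\bar w_A\|,\qquad p=w\cdot z/\ell,\qquad q=(Wx)\cdot z/\ell .
\]
Then $p\ell\ge(1-o(1))\,t/Y$ by~\eqref{eq:row1}, and $(q+o(1))\ell=\|\bar w_A\|$. Multiplying the cube of the first relation by the second eliminates $t$:
\begin{equation}
(p^3q+o(1))\,\ell^4\ge\big(8\sqrt{\pi/6}-o(1)\big)\,Y^{-3}.
\label{eq:prod}
\end{equation}
The frame $(e_1,x)$ is supported on a fraction $o(1)$ of the species. Lemma~\ref{lem:gauss}(a) and $\tilde w=w+o(1)$ give $\Delta(\tilde w,Wx)=o(1)$. Apply compactness with the labels $\zeta_\gamma=\sqrt Mz_\gamma/\ell$, which obey $\zeta_\gamma\tilde w_\gamma\ge0$. This yields $p^3q\le\Gamma+o(1)$. By~\eqref{eq:prod}, $R=\ell^{-2}\le(C_\infty+o(1))Y^{3/2}$. Taking $c_1=C_\infty$ proves the bound for all of $\mathcal C_Y$. \done

\section*{F. Strong imbalance: the construction}

\noindent
\textit{The profile.} The pairs $(\E\zeta g,\E\zeta h)$ allowed in~\eqref{eq:Gamma} form a compact convex set. By first-order optimality, the maximizer also maximizes $\E\,\zeta(g\cos\phi+h\sin\phi)$ for some $\phi\in(0,\pi/2)$. By the Cauchy--Schwarz inequality, it is therefore proportional to $g\,[\cos\phi+(h/g)\sin\phi]_+$. Integration in polar coordinates gives
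\begin{equation}
\Gamma=\max_{0<\phi<\pi/2}\frac{[(\pi-\phi)\cos\phi+\sin\phi]^3\,(\pi-\phi)\sin\phi}{\pi^2\,[\pi-\phi+\sin\phi\cos\phi]^2}\approx0.304 .
\end{equation}
Fix a small $\delta\in(0,1/4)$. Truncate the factor $[\cos\phi+(h/g)\sin\phi]_+$ above and below, and normalize it. This gives a function $\chi(g,h)=\chi(-g,-h)$ that is continuous almost everywhere, lies between two positive constants, and satisfies
\[
\E g^2\chi^2=1,\qquad p:=\E g^2\chi>0,\qquad q:=\E gh\chi>0,\qquad p^3q\ge\Gamma-\delta .
\]

We build a composition for each small $\kappa$ and relate $\kappa$ to $Y$ at the end. Let $w=We_1$. Let $A$ consist of the $\lfloor\kappa M\rfloor$ species $\gamma\ne1$ with the smallest $|w_\gamma|$, and let $B$ be the remaining species other than $1$. Since $A$ depends only on the first row of $W$,
\[
\|W_{AA}\|=2\sqrt\kappa+o_M(1),\qquad\|w_A\|=(1+o(1))\sqrt{\pi/6}\,\kappa^{3/2}.
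\]
Put $x=-w_A/\|w_A\|$ and $\ell=\|w_A\|/q$. For $\gamma\in B$, set $\chi_\gamma=\chi(\sqrt Mw_\gamma,\sqrt M(Wx)_\gamma)$ and $f_\gamma=\chi_\gamma w_\gamma$. Set $f=0$ elsewhere.

Apply Lemma~\ref{lem:gauss}(a) to all frames $(e_1,x,x')$ with $x'$ supported on $A$. Omitting the coordinates in $A\cup\{1\}$ costs only $O(\|w_A\|)$. We obtain
\begin{equation}
\|f\|=1+o(1),\qquad w\cdot f=p+o(1),\qquad(Wf)_A=qx+o(1),\qquad u\cdot f=o(1).
\label{eq:approx}
\end{equation}

\medskip\noindent
\textit{Exact cancellation.} The reservoir is soft and would magnify the last two errors in~\eqref{eq:approx}, so we remove them. We use a duality argument like the one behind Kashin representations~\cite{LV}. For $\chi'\in[-1,1]^B$, let $f'_\gamma=\chi'_\gamma w_\gamma$ on $B$ and $f'=0$ elsewhere. The resulting vectors $((Wf')_A,\,u\cdot f')$ form a compact convex set. By Lemma~\ref{lem:gauss}(a), its support function in any unit direction $(x'\cos\psi,\sin\psi)$, with $x'$ a unit vector on $A$, is
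\[
\sum_{\gamma\in B}|w_\gamma|\,\big|(Wx')_\gamma\cos\psi+u_\gamma\sin\psi\big|
=\E|g|\;\E|h\cos\psi+\sin\psi|+o(1)\ge\frac{\sqrt2}\pi-o(1).
\]
So this set contains the ball of radius $1/3$ about the origin. We can therefore change every $\chi_\gamma$ by $o(1)$ so that
\begin{equation}
w_A+\ell\,(Wf)_A=0,\qquad u\cdot f=0
\label{eq:exact}
\end{equation}
hold exactly. The $\chi_\gamma$ remain between two positive constants, and the first two relations in~\eqref{eq:approx} persist.

\medskip\noindent
\textit{The composition.} We specify $D=\diag(d_\alpha)$ by
\[
d_\gamma=(2+4\delta)\sqrt\kappa\quad(\gamma\in A),\qquad d_\gamma=\frac1{\ell\chi_\gamma}\quad(\gamma\in B),\qquad d_1\in[p\ell/2,\,2p\ell],
\]
with $d_1$ still to be chosen. Set $t=1/\langle1/d\rangle$ and $y_\alpha=t/d_\alpha$, so that $\langle y\rangle=1$. Then $t=(2+4\delta+o(1))/\sqrt\kappa$, and $\theta(t)>0$ for small $\kappa$. The following estimates are uniform in $d_1$.

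Let primes on matrices denote deletion of species $1$. The $AA$ block of $D'^{-1/2}W'D'^{-1/2}$ has norm $(1+2\delta)^{-1}+o_M(1)$. The other blocks have norm $O(\ell^{1/2}\kappa^{-1/4})=O(\sqrt\kappa)$. Hence
\[
H'\succeq\delta D'\succ0 .
\]
Let $z$ be the vector with $z_1=0$ for which all coordinates of $H(e_1+z)$ but the first vanish. Thus $H'z=w_{A\cup B}+o_M(1)$. By~\eqref{eq:exact} and the choice of $d_\gamma$ on $B$,
\[
H'(z-\ell f)=\ell\,(Wf)_B+o_M(1).
\]
The main term on the right is supported on $B$, where $d_\gamma^{-1/2}=O(\ell^{1/2})$. Consequently
\[
\|z-\ell f\|\le\delta^{-1}\|D'^{-1/2}\|\,\|D'^{-1/2}H'(z-\ell f)\|=O(\kappa^{-1/4}\ell^{3/2})=o(\ell).
\]
So $\|z\|=(1+o(1))\ell$ and $w\cdot z=(p+o(1))\ell$.

The Schur complement of $H'$ in $H$ equals $d_1-w\cdot z+o_M(1)$. It is continuous in $d_1$ and changes sign on $[p\ell/2,2p\ell]$. Choose a zero, which satisfies $d_1=(p+o(1))\ell$. Then $H\succeq0$, and its kernel is spanned by $e_1+z$. Hence $t$ is the spinodal temperature of $y$, and
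\[
R=(1+o(1))\,\ell^{-2},\qquad
y_1^3\,\ell^4=(1+o(1))\frac{t^3\ell}{p^3}=(1+o(1))\frac{(2+4\delta)^3\sqrt{\pi/6}}{p^3q}.
\]

To leading order, $y_1$ is a deterministic constant times $\kappa^{-2}$. Choose $\kappa=\kappa(Y)$ so that $y_1=(1-\delta+o(1))Y$. The densities on $A$ are then of order $\kappa^{-1}\sim Y^{1/2}$, and those on $B$ are of order $\kappa\sim Y^{-1/2}$. So $y\in\mathcal C_Y$ for large $Y$, and
\[
R_M(Y)\ge(1-o(1))\left[\frac{(1-\delta)^3\,(\Gamma-\delta)}{(2+4\delta)^3\sqrt{\pi/6}}\right]^{1/2}Y^{3/2}.
\]
Letting $\delta\downarrow0$ and using Sec.~E proves the second limit in~\eqref{eq:limits}.

The two limits give~\eqref{eq:law} for $1<Y\le Y_0$ and for $Y\ge Y_1$, with suitable constants $1<Y_0<Y_1$. Since $R_M(Y)$ is nondecreasing in $Y$, the bounds extend to $[Y_0,Y_1]$ after adjusting $c$ and $C$. This completes the proof of Theorem~\ref{th:main}. \done

\end{document}
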